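\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\lal}{\langle}
\newcommand{\ral}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp laws for formation times and near misses in a singular Cucker--Smale model with decentralized control and small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
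We study the singular Cucker--Smale model with the decentralized formation control of Choi, Kalise, Peszek and Peters, for any number of agents in dimension $d\ge2$. We take the weight $r^{-\alpha}$ with $\alpha>1$, a convex control potential and a generic target pattern. Suppose that $\alpha<\min\{d,3\}$ and that the accelerations carry a bounded, nondegenerate noise. For every collision-free initial state, every tolerance and all sufficiently small positive noise levels, the pattern then forms almost surely within that tolerance. The formation time has tail $O(t^{-(d-1)/(\alpha-1)})$, and two agents ever come within distance $\eps$ with probability $O(\eps^{d-1})$. For data drawn uniformly from a sufficiently large set we prove matching lower bounds, for every $\alpha>1$, with small noise or none. Thus, with such data and small noise, the mean formation time in dimensions $2$ and $3$ is finite if and only if $\alpha<d$. Where both bounds apply, agents with a hard safety distance $\delta$ fail with probability of exact order $\delta^{d-1}$. The main tool is an invariant measure of overdamped alignment, whose density is Kirchhoff's spanning-tree polynomial.
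\end{abstract}

\noindent\textbf{Key words.} Multi-agent systems, singular alignment, formation control, deadlock, matrix-tree theorem.

\noindent\textbf{AMS subject classifications.} 34F05, 34H05, 93A14, 93E15

\section{Introduction}
A controller for a swarm of vehicles has two tasks: it must keep the vehicles apart, and it must bring them to a prescribed arrangement. These tasks compete. A mechanism that prevents two agents from meeting can also hold them in front of each other, and such deadlocks are a recognized difficulty in multi-robot control \cite{GLS}. To judge a design, one needs to know how long the swarm takes to form, how close the agents come on the way, and how often the formation fails.

This paper treats these three questions for the design of Choi, Kalise, Peszek and Peters \cite{CKPP}. It combines the velocity alignment of Cucker and Smale \cite{CS}, with the singular weight $r^{-\alpha}$, and a feedback that ties each agent to its neighbours in a chain. For $\alpha\ge1$ no collision occurs in finite time. Convergence to the pattern, however, is proved in \cite{CKPP} under the a priori assumption that the distances stay bounded below as $t\to\infty$, and this assumption is verified there only for data near the target. The same paper displays a symmetric planar deadlock and suggests that imperfect sensors and actuators should remove such cases. It also proposes the shifted weight $(r-\delta)^{-\alpha}$ for agents that require a safety distance $\delta$.

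We recall the related literature. Collisions can be prevented by repulsion \cite{CD} or by singular alignment \cite{ACHL}, for which $\alpha\ge1$ is the sharp condition \cite{CCMP}; see the survey \cite{MMPZ}, and \cite{JKLS} for directed networks. Asymptotic collisions are excluded in \cite{KP} for a bonding force, which does not prescribe a pattern. For one-dimensional strings, exponential formation is obtained in \cite{CKP} under an assumption like that of \cite{CKPP}. In the stochastic setting, formation control is studied in \cite{COT} for bounded weights, and singular weights are studied in \cite{HZ} without formation control. Noise is known to prevent convergence to linearly unstable equilibria \cite{Pem}. The deadlocks considered here lie on the singular set of the vector field and are left only at an algebraic rate, so that theory does not apply.

Our main result determines the tails of the formation time $T$ and of the smallest distance $r_{\min}$ ever attained:
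\[
\PP(T>t)\asymp t^{-\frac{d-1}{\alpha-1}},\qquad \PP(r_{\min}\le\eps)\asymp\eps^{d-1}.
\]
We assume $d\ge2$, $\alpha>1$, a generic target and a convex control potential; the potential used in the simulations of \cite{CKPP} is convex. The upper bounds (Theorem \ref{thm:upper}) hold for every collision-free initial state, provided that $\alpha<\min\{d,3\}$ and that a sufficiently small bounded noise is present. They need no a priori assumption on the trajectory. The lower bounds (Theorem \ref{thm:lower}) hold for data drawn uniformly from a sufficiently large set, for all $\alpha>1$, and they include the noiseless model.

These laws have consequences for design. In the plane and in space, the mean formation time is finite exactly when $\alpha<d$. A stronger singularity thus makes long delays more likely, and it does not improve the exponent of near misses. With the shifted weight and $\alpha<\min\{d,3\}$, the probability of failure has order $\delta^{d-1}$, and small noise does not remove it (Theorem \ref{thm:size}).

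The proofs rest on a Liouville property that we have not found in the literature. Near a deadlock, the relative positions $X$ inside the clusters approximately solve $\Lambda(X)\dot X=f$, where $\Lambda(X)$ is the weighted graph Laplacian. For every force $f$ independent of $X$, this flow preserves the measure whose density is the weighted number of spanning trees. That measure is locally finite precisely when $\alpha<d$. We show that the invariance survives inertia and feedback up to a bounded factor, however long the swarm stays near the deadlock, in the spirit of the volume lemma of hyperbolic dynamics \cite{BR}. A second approximately conserved quantity, a torque, controls the close pairs that one deadlock passes on to the next.

Section \ref{sec:problem} describes the model, and Section \ref{sec:prelim} collects a priori estimates. Section \ref{sec:stall} cuts every trajectory into finitely many stalls near deadlocks. Sections \ref{sec:volume} and \ref{sec:torque} contain the volume and torque estimates. We prove the upper bounds in Section \ref{sec:formation}, and treat the lower bounds and finite-size agents in Section \ref{sec:lower}.

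\section{Problem description}\label{sec:problem}
Let $n\ge2$ and $d\ge2$. The positions and velocities $x_i,v_i\in\R^d$ of the agents satisfy
\begin{equation}\label{model}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}\psi(r_{ij})(v_j-v_i)+Mu_i+\sigma\xi_i(t),
\end{equation}
where $r_{ij}=|x_i-x_j|$, $M>0$ and $\sigma\ge0$. The control is that of \cite{CKPP}, namely $Mu=-\nabla V$ with
\[
V(x)=\frac M2\sum_{i=1}^{n-1}\int_0^{|x_i-x_{i+1}-z_i|^2}\frac{dr}{(1+r)^\beta}.
\]
The vectors $z_i\in\R^d$ encode the target pattern. After subtracting averages, we take $x$, $v$ and $\xi$ in $W=\{w\in(\R^d)^n:\sum_iw_i=0\}$.

For a pair $e=(i,j)$ with $i<j$ we write $w_e=w_i-w_j$, $r_e=|x_e|$ and $\psi_e=\psi(r_e)$. With the Laplacian $(L(x)w)_i=\sum_{j\ne i}\psi(r_{ij})(w_i-w_j)$, the system becomes
\[
\ddot x=-L(x)\dot x-\nabla V(x)+\sigma\xi .
\]
The following four hypotheses are in force throughout.
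\begin{itemize}
\item[(H1)] The weight $\psi$ is $C^1$ on $(0,\infty)$, and for some $\alpha>1$ and $A\ge1$,
\[
A^{-1}r^\alpha\le1/\psi(r)\le Ar^\alpha,\qquad |(1/\psi)'(r)|\le Ar^{\alpha-1}.
\]
\item[(H2)] $0\le\beta\le1/2$.
\item[(H3)] The noise equals $\xi^k$ on $[k,k+1)$, $k\in\mathbb Z$. The $\xi^k$ are independent and identically distributed in the unit ball of $W$, and independent of the initial state. Their density is bounded, and is bounded below by a positive constant on some ball.
\end{itemize}
The model of \cite{CKPP} has $\psi(r)=(K/n)r^{-\alpha}$ with $K>0$, and $\sigma=0$. Hypothesis (H3) holds, for instance, if the agents have independent actuator errors, uniform in a small ball.

By (H2), $V$ is coercive on $W$ and has a positive definite Hessian. For a partition $\pi$ of $\{1,\dots,n\}$, let $W_\pi\subset W$ consist of the configurations that are constant on each block. Let $x^\pi$ be the unique minimizer of $V$ on $W_\pi$. For the discrete partition this is the target. We call the other points $x^\pi$ \emph{deadlocks}.
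\begin{itemize}
\item[(H4)] For each $\pi$, different blocks of $\pi$ occupy different points in $x^\pi$.
\end{itemize}

\begin{remark}
Hypothesis (H4) holds for an open set of targets of full measure. Indeed, $x^\pi$ depends continuously on the target, and moving the target by $w\in W_\pi$ moves $x^\pi$ by $w$. The bad targets therefore form a closed set that is null in every coset of $W_\pi$. Some symmetric patterns, such as an exactly equally spaced line of three or more agents, are excluded.
\end{remark}

We define the energy and the collision level by
\[
E(x,v)=\tfrac12|v|^2+V(x),\qquad E_*=\min\{V(x):r_e=0\text{ for some }e\}>0 .
\]
Fix a tolerance $h\in(0,E_*)$ and set
\[
T=\inf\{t\ge0:E(x(s),v(s))\le h\text{ for all }s\ge t\},\qquad r_{\min}=\inf_{t\ge0}\min_er_e(t),\qquad \gamma=\frac{d-1}{\alpha-1}.
\]
Initial states are taken in the compact set
\[
\cK=\{(x,v):E(x,v)\le E_0,\ \min_er_e\ge r_0\},\qquad E_0,r_0>0 .
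\]
Positive constants $c,C$ may depend on the fixed data above, but they depend on $\psi$ only through $\alpha$ and $A$. They may depend on $\sigma$ only in Sections \ref{sec:torque} and \ref{sec:formation} and in the upper bounds derived from them. We write $a\asymp b$ when $ca\le b\le Ca$. Differential inequalities are understood almost everywhere.

\section{Preliminaries: A priori estimates}\label{sec:prelim}
In this section we show that the singular forces are bounded along trajectories. We begin with a standard fact about electrical networks \cite{LP}.

\begin{lemma}\label{lem:network}
If $L$ is the Laplacian of arbitrary weights $\psi_e\ge0$, then $\psi_e|w_e|\le C|Lw|$ for all $e$ and $w$, with $C=C(n,d)$.
\end{lemma}
\begin{proof}
It suffices to treat scalar $w$. If $w_i>w_j$ and $S=\{k:w_k\ge w_i\}$, then
\[
\sum_{k\in S}(Lw)_k=\sum_{k\in S,\,l\notin S}\psi_{kl}(w_k-w_l)\ge\psi_{ij}(w_i-w_j).\qedhere
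\]
\end{proof}

\begin{lemma}\label{lem:current}
Let $\sigma\le1$. As long as a solution starting in $\cK$ has $E\le E_0+1$, it satisfies $|Lv|+|\dot v|\le C$ and $|v_e|\le Cr_e^\alpha$ for all $e$.
\end{lemma}
\begin{proof}
We first use an ordering argument of the kind introduced in \cite{HT}. Let $w\in\R^n$ be one Cartesian component of $v$, and put $c_i=\sum_k\operatorname{sgn}(w_i-w_k)$. If $w_i>w_j$, then $c_i-c_j\ge2$. Hence
\[
\frac{d}{dt}\sum_e|w_e|=\sum_ic_i\dot w_i\le-2\sum_e\psi_e|w_e|+C .
\]
It follows that $\mathcal J=\sum_e\psi_e|v_e|$ has integral at most $C$ over every interval of length at most one. Since $|\dot v|\le C(1+\mathcal J)$, every unit interval contains a time at which $|\dot v|\le C$. This also holds at $t=0$.

Between integer times we have $\ddot v=-L\dot v-\dot Lv-\nabla^2V(x)v$. By (H1), $|\dot\psi_e|\le C\psi_e|v_e|/r_e\le C\mathcal J\psi_e$, so Lemma \ref{lem:network} gives $|\dot Lv|\le C\mathcal J|Lv|$. As $L\ge0$, we obtain
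\[
\frac d{dt}|\dot v|\le C(1+\mathcal J)(1+|\dot v|).
\]
At integer times $\dot v$ jumps by at most $2\sigma$. Gronwall's inequality now bounds $\dot v$, and hence $Lv$. Lemma \ref{lem:network} gives the last claim.
\end{proof}

This estimate suggests a metric adapted to the singularity. Let $\Omega$ be the set of collision-free configurations in a fixed ball of $W$ that contains $\{V\le E_0+1\}$ and the unit balls around all $x^\pi$. On $\Omega$ define
\[
\dist(x,y)=\max_e\left|\frac{x_e}{|x_e|^\alpha}-\frac{y_e}{|y_e|^\alpha}\right|,\qquad m(x)=\max_er_e^{1-\alpha},
\]
and let $B_\lambda(y)\subset\Omega$ be the closed ball of radius $\lambda$. The function $m$ is $1$-Lipschitz and bounded below. The trajectories of Lemma \ref{lem:current} are $C$-Lipschitz in this metric; in particular, they have no collisions in finite time.

For $p\ge1$ we have $\big|a/|a|^p-b/|b|^p\big|\le(1+p)|a-b|/\min\{|a|,|b|\}^p$. The maps $a\mapsto a/|a|^p$ with $p=\alpha$ and $p=\alpha/(\alpha-1)$ are inverse to each other. Therefore
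\begin{equation}\label{metric}
c\max_e\frac{|x_e-y_e|}{\max\{|x_e|,|y_e|\}^\alpha}\le\dist(x,y)\le C\max_e\frac{|x_e-y_e|}{\min\{|x_e|,|y_e|\}^\alpha}.
\end{equation}
Since $\Omega$ is bounded, every $x\in B_\lambda(y)$ satisfies
\begin{equation}\label{ball}
C_\lambda^{-1}|y_e|\le|x_e|\le C_\lambda|y_e|,\qquad |x_e-y_e|\le C_\lambda|y_e|^\alpha .
\end{equation}

\section{Stalling behavior: Deadlocks and global existence}\label{sec:stall}
In this section we describe the motion near a point $x^\pi$. We then show that a trajectory spends only a bounded time away from all such points.

Fix $\pi$. Let $N$ be the orthogonal complement of $W_\pi$ in $W$, and let $P$ and $P^\perp$ be the projections onto $W_\pi$ and $N$. Write
\[
x=x^\pi+Y+X,\quad Y\in W_\pi,\ X\in N,\qquad Z=(Y,\dot Y),\qquad \rho=|X|,\qquad F=-\nabla V(x^\pi)\in N .
\]
A pair is \emph{internal} if it lies in one block; in that case $x_e=X_e$. By (H4), the other pairs have lengths bounded below near $x^\pi$. Let $\Lambda(X)$ be the Laplacian of the internal pairs, and let $R(X)$ be its inverse on $N$. With $G(x,v)=-\nabla V(x)-(L-\Lambda)v$, the system reads
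\begin{equation}\label{split}
\ddot Y=P(G+\sigma\xi),\qquad \ddot X=-\Lambda(X)\dot X+g,\qquad g=P^\perp(G+\sigma\xi).
\end{equation}
For the discrete partition $N=\{0\}$, and all statements about $X$ are void.

\begin{lemma}\label{lem:R}
We have $\|R(X)\|\le C|X|^\alpha$, $\lal F,R(X)F\ral\ge c|X|^\alpha$ and
\[
\|R(X)-R(\tilde X)\|\le C\max\{|X|,|\tilde X|\}^{\alpha-1}|X-\tilde X| .
\]
In particular, $R$ extends continuously to all of $N$ with the same bounds.
\end{lemma}
\begin{proof}
The first bound holds because every internal weight is at least $c|X|^{-\alpha}$.

For the second, some block has a nonempty proper subset $S$ whose distance from the rest of the block is at least $c|X|$. We have $\sum_{i\in S}F_i\ne0$. Otherwise $x^\pi$ would also be the minimizer for the partition obtained by splitting off $S$, contrary to (H4). Put $w=RF$, and let $\sum'$ run over the internal pairs that leave $S$. Then
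\[
c\le\Big|\sum_{i\in S}F_i\Big|^2\le\Big({\sum}'\psi_e|w_e|\Big)^2\le\Big({\sum}'\psi_e\Big)\lal w,\Lambda w\ral\le C|X|^{-\alpha}\lal F,RF\ral .
\]

For the third, take unit vectors $f,\tilde f\in N$ and put $w=Rf$, $\tilde w=\tilde R\tilde f$. By Lemma \ref{lem:network},
\[
|\lal f,(R-\tilde R)\tilde f\ral|=\Big|\sum_{e\text{ internal}}(\tilde\psi_e-\psi_e)\lal w_e,\tilde w_e\ral\Big|\le C\sum_{e\text{ internal}}\big|1/\psi_e-1/\tilde\psi_e\big| ,
\]
and (H1) finishes the proof.
\end{proof}

We choose a small $\eta>0$, then $\rho_0>0$ much smaller than $\eta$, and we assume $\sigma\le\rho_0$. Until Section \ref{sec:torque}, the constants $c,C$ do not depend on $\eta$ or $\rho_0$. Apart from Proposition \ref{prop:decomp}, this section and the next do not involve $r_0$. A \emph{stall} is a solution that stays in the set
\[
\cS=\{\text{collision-free states with }|X|\le\rho_0,\ |Z|\le\eta,\ |\Lambda(X)\dot X-F|\le\eta\}.
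\]
On $\cS$, Lemma \ref{lem:network} gives $|\dot X_e|\le C/\psi_e$ for internal $e$. Thus stalls are $C$-Lipschitz in the metric $\dist$. By Lemma \ref{lem:R}, the function $Q=\lal F,X\ral$ satisfies
\begin{equation}\label{Q}
|\dot X|\le C\rho^\alpha,\qquad \dot Q\ge c\rho^\alpha,\qquad |Q|\le C\rho .
\end{equation}
Using $Q$ as the variable of integration, we find for every stall, whatever its duration,
\begin{equation}\label{time}
\int\rho^{\alpha-1+\kappa}\,dt\le C_\kappa\quad(\kappa>0),\qquad |\{t:\rho(t)\ge\eps\}|\le C\eps^{1-\alpha}.
\end{equation}

The linearization at $Z=0$ of the reduced equation
\begin{equation}\label{reduced}
\ddot Y=PG(x^\pi+Y,\dot Y)+\sigma P\xi
\end{equation}
is an oscillator with positive definite damping and stiffness. We measure $Z$ in a Euclidean norm in which this oscillator is a strict contraction. On the convex hull of $\cS$, the derivative of $G$ differs from its value at $(x^\pi,0)$ by $O(\eta)$. Hence the difference $\Delta$ of two stalls satisfies
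\begin{equation}\label{contract}
\frac d{dt}|\Delta Z|\le-c|\Delta Z|+C\big(|\Delta X|+|\Delta\dot X|+\sigma|P\Delta\xi|\big).
\end{equation}
Either stall may be replaced here by a solution of \eqref{reduced} with $|Z|\le\eta$, for which we set $X=0$.

\begin{lemma}\label{lem:trap}
Suppose that $|X|\le\rho_0$ and $|Z|+|\Lambda\dot X-F|\le\rho_0$ at some time. Then $|Z|+|\Lambda\dot X-F|\le C\rho_0<\eta$ for as long as $|X|\le\rho_0$. Moreover, every stall on $[k,k+1]$ satisfies $\int_k^{k+1}|\ddot X|\,dt\le C\rho(k)^\alpha$.
\end{lemma}
\begin{proof}
While the solution is in $\cS$, comparison with $Z\equiv0$ in \eqref{contract} gives $|Z|\le C\rho_0$. Hence $|g-F|\le C\rho_0$. Along any stall we have $|\dot G|\le C$ and $|\dot\Lambda\dot X|\le C\sum_e|(1/\psi)'(r_e)|\le C$. Differentiating \eqref{split} between integer times, we get
\begin{equation}\label{acc}
\frac d{dt}|\ddot X|\le-c\rho^{-\alpha}|\ddot X|+C .
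\end{equation}
The jumps of $\ddot X$ are at most $2\sigma$, so $|\ddot X|\le C\rho_0$. Since $\Lambda\dot X=g-\ddot X$, the first claim follows by continuity. For the second, integrate \eqref{acc}, using that $|\ddot X|\le C$ and $\rho\asymp\rho(k)$ on $[k,k+1]$.
\end{proof}

Define the entrance set $\cU_\pi\subset\cS$ by the conditions $|X|\le\rho_0^2$ and $|Z|+|\Lambda\dot X-F|\le\rho_0^2$. Put $k_0^+=0$. Let $k_j^-$ be the first integer time $k\ge k_{j-1}^+$ at which the state lies in some $\cU_\pi$, and call that partition $\pi_j$. Let $k_j^+$ be the first later integer time with $|X|\ge\rho_0/2$. The construction stops if $\pi_j$ is discrete or $k_j^+=\infty$. These are stopping times. By Lemma \ref{lem:trap} and \eqref{Q}, the solution is a stall on $[k_j^-,k_j^+]$.

\begin{proposition}\label{prop:decomp}
For $\rho_0$ small there are $\bar t,\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$, every initial state in $\cK$ and every realization of the noise. The solution is global, $E\le E_0+1$, and $k_j^--k_{j-1}^+\le\bar t$. The partitions $\pi_j$ are distinct. If $\pi_j$ is discrete, then $E\le h$ from time $k_j^-$ on.
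\end{proposition}
\begin{proof}
We work on the maximal interval on which $E<E_0+1$. We claim that there is $b>0$ with this property: if $\sigma\le b$ and $\int_k^{k+1}|v|^2\,dt\le b$, then the state at time $k+1$ lies in some $\cU_\pi$.

Otherwise take counterexamples with $b\to0$, allowing the weight to vary within (H1). By Lemma \ref{lem:current}, $v\to0$ uniformly on the interval. Along a subsequence, $x$ converges to a constant $x^\infty$. Let $\pi$ group the agents that coincide in $x^\infty$. Internal forces cancel under $P$, so integrating the projected equation gives $P\nabla V(x^\infty)=0$. Thus $x^\infty=x^\pi$, $X\to0$, $Z\to0$ and $g\to F$. Inequality \eqref{acc} needs only the bounds of Lemma \ref{lem:current}. It shows that $\ddot X\to0$, and so $\Lambda\dot X\to F$, at the end of the interval. This is a contradiction.

The energy identity gives $\dot E=-\lal v,Lv\ral+\sigma\lal v,\xi\ral\le-c|v|^2+C\sigma^2$. Among any $\bar t$ consecutive unit intervals, one therefore has $\int|v|^2\le C(1/\bar t+\sigma^2)$. We choose $\bar t$, and then $\sigma_0\le\min\{b,\rho_0\}$, so that this is at most $b$ and $\sigma_0^2\bar t\le\rho_0^2$. Then $k_j^--k_{j-1}^+\le\bar t$, and $E$ increases by at most $C\rho_0^2$ on $[k_{j-1}^+,k_j^-]$.

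On $[k_j^-,k_j^+]$, Taylor's formula and Lemma \ref{lem:trap} give $E=V(x^{\pi_j})-Q+O(\rho_0^2)$. Here $Q$ increases from a value $O(\rho_0^2)$. If $k_j^+<\infty$, then $Q(k_j^+)\ge c\rho_0$, because $|\dot X|\le C\dot Q$. Therefore
\[
V(x^{\pi_{j+1}})\le V(x^{\pi_j})-c\rho_0+C\rho_0^2<V(x^{\pi_j}).
\]
So the $\pi_j$ are distinct, and $E\le E_0+C\rho_0^2$ throughout. The maximal interval is thus $[0,\infty)$. If $\pi_j$ is discrete, Lemma \ref{lem:trap} gives $E\le C\rho_0^2\le h$ for all later times.
\end{proof}

\section{Volume estimates: The spanning-tree measure}\label{sec:volume}
In this section we compute how a stall distorts volume. Let $\pi$ be non-discrete. Write $N=N_0\otimes\R^d$ and $\Lambda=\Lambda_0\otimes I$, where $\Lambda_0$ is the scalar Laplacian. By Kirchhoff's matrix-tree theorem \cite{LP},
\[
\tau_\pi(X):=\det\big(\Lambda_0|_{N_0}\big)=\prod_{S\in\pi}\Big(|S|\sum_{\mathcal T\text{ spanning tree of }S}\ \prod_{e\in\mathcal T}\psi_e\Big),\qquad \det\big(\Lambda|_N\big)=\tau_\pi^d .
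\]
Let $\tau(x)$ be the same expression for the partition with one block. On $\cS$ we have $\tau\asymp\tau_\pi$, because all weights are bounded below and the non-internal ones are also bounded above.

\begin{lemma}\label{lem:kirchhoff}
Let $\partial\Lambda[w]$ denote the derivative of $\Lambda$ at $X$ in the direction $w$. For every $U\in N$,
\begin{equation}\label{trace}
\tr\big(w\mapsto R\,\partial\Lambda[w]\,U\big)=\lal\nabla\log\tau_\pi,U\ral .
\end{equation}
If $\alpha<d$, the integral of $\tau_\pi$ over $\{|X|\le1:\ r_e\le\eps\text{ for some internal }e\}$ is at most $C\eps^{d-\alpha}$.
\end{lemma}

\begin{remark}
Taking $U=R(X)f$ in \eqref{trace} gives $\operatorname{div}(\tau_\pi Rf)=0$ for every constant $f$. This is the Liouville property mentioned in the introduction. It does not depend on the form of $\psi$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:kirchhoff}]
Write $\Lambda_0=\sum_e\psi_eb_eb_e^{\mathsf T}$, where $b_e\in N_0$ is the incidence vector of the internal pair $e$. Let $\nabla\psi_e\in\R^d$ be the gradient with respect to $X_e$. The map in \eqref{trace} is the sum of the rank-one maps $w\mapsto\lal b_e\otimes\nabla\psi_e,w\ral\,(\Lambda_0^{-1}b_e)\otimes U_e$. Its trace is
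\[
\sum_e\lal b_e,\Lambda_0^{-1}b_e\ral\lal\nabla\psi_e,U_e\ral=\tr\big(\Lambda_0^{-1}\partial\Lambda_0[U]\big),
\]
and Jacobi's formula gives \eqref{trace}.

Next, $\tau_\pi$ is comparable to the largest of the products $\prod r_e^{-\alpha}$ over forests with one spanning tree in each block. A maximizing forest contains a shortest internal pair. The edge vectors of each such forest are linear coordinates on $N$, so its integral factorizes. The short edge contributes $C\eps^{d-\alpha}$, and every other edge contributes a constant.
\end{proof}

We now include inertia and feedback. Let $x,\tilde x$ be two stalls with $P\Delta\xi=0$, where $\Delta x=\tilde x-x$. In this section we put $\rho=\max\{|X|,|\tilde X|\}$ and
\[
p=\Delta\dot X+\Lambda(X)\Delta X,\qquad q_1=|\Delta Z|,\qquad q_2=|\Delta\dot X|,\qquad q=q_1+q_2 .
\]
The variable $p$ is a particle analogue of the quantity that governs critical thresholds in one-dimensional Euler alignment \cite{CCTT}. From \eqref{split},
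\[
\Delta\ddot X=-\Lambda\Delta\dot X-(\tilde\Lambda-\Lambda)\dot{\tilde X}+\Delta g,\qquad \dot p=\dot\Lambda\Delta X-(\tilde\Lambda-\Lambda)\dot{\tilde X}+\Delta g .
\]
For each internal pair, $|\dot\psi_e|\le C\rho^{\alpha-1}\psi_e$ and
\[
|(\tilde\psi_e-\psi_e)\dot{\tilde X}_e|\le C\psi_e\big|1/\psi_e-1/\tilde\psi_e\big|\le C\rho^{\alpha-1}\psi_e|\Delta X_e| .
\]
This does not require the two stalls to be close. By Lemmas \ref{lem:network} and \ref{lem:R}, $\psi_e|\Delta X_e|\le C(|p|+q_2)$ and $|\Delta X|\le C\rho^\alpha(|p|+q_2)$. Together with \eqref{contract}, we obtain
\begin{equation}\label{diff}
\begin{aligned}
|\dot p-\sigma\Delta\xi|&\le C\rho^{\alpha-1}|p|+Cq,\\
\dot q_1&\le-cq_1+Cq_2+C\rho^\alpha|p|,\\
\dot q_2&\le-c\rho^{-\alpha}q_2+C\rho^{\alpha-1}|p|+Cq_1+\sigma|\Delta\xi| .
\end{aligned}
\end{equation}
The same inequalities hold for solutions of the variational equation along one stall. For these we have, more precisely,
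\begin{equation}\label{var}
\dot p=\mathcal Bp+\sigma\Delta\xi+O(q+\rho^\alpha|p|),\qquad \mathcal Bw=\dot\Lambda Rw-\partial\Lambda[Rw]\dot X .
\end{equation}
Jacobi's formula and \eqref{trace} give
\begin{equation}\label{trB}
\tr\mathcal B=(d-1)\frac{d}{dt}\log\tau_\pi .
\end{equation}

\begin{lemma}\label{lem:cone}
Let $C_1\ge1$, let $\rho_0$ be small depending on $C_1$, and let $\Delta\xi=0$ on $[t_0,t_1]$.
\begin{itemize}
\item[(a)] If two stalls have $X(t_1)=\tilde X(t_1)$, then $|\Lambda(X)\Delta X|\le C$ and $\dist(x,\tilde x)\le C$ on $[t_0,t_1]$.
\item[(b)] If $p\ne0$ and $q\le C_1\rho^\alpha|p|$ at $t_0$, then $q\le C\rho^\alpha|p|$ and $\Delta X\ne0$ on $[t_0,t_1]$.
\item[(c)] Consider variational solutions that depend linearly on a parameter in $N$ and satisfy the hypothesis of (b) for every nonzero parameter. Regarding $p$ and $\Delta X$ as linear maps on $N$, we have
\[
|\det\Delta X(t_1)|\asymp|\det p(t_0)|\ \tau_\pi(X(t_0))^{1-d}\ \tau_\pi(X(t_1))^{-1}.
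\]
\end{itemize}
The constants do not depend on $t_1-t_0$.
\end{lemma}
\begin{proof}
(a) By \eqref{diff}, $\dot q\le-cq+C\rho^{\alpha-1}|p|$. Put $\omega_0=|p|-C_2q$. Taking first $C_2\ge1$ large and then $\rho_0$ small, we get $\dot\omega_0\ge-C\rho^{\alpha-1}\omega_0$. So once $\omega_0$ is positive, it stays positive. At $t_1$ we have $|p|=q_2$, hence $\omega_0\le0$ on all of $[t_0,t_1]$. As $q\le C$ on $\cS$, this gives $|\Lambda(X)\Delta X|\le C$. By symmetry, $|\Lambda(\tilde X)\Delta X|\le C$. Lemma \ref{lem:network} and \eqref{metric} now bound the distance.

(b) Put $\hat q_i=q_i/(\rho^\alpha|p|)$, and consider the rectangle $\hat q_2\le C_1$, $\hat q_1\le C_3$. Inside it, the logarithmic derivative of $\rho^\alpha|p|$ is $O(\rho^{\alpha-1}+(C_1+C_3)\rho^\alpha)$. For small $\rho_0$, \eqref{diff} then gives
\[
\frac{d}{dt}\hat q_1\le-c\hat q_1+C\hat q_2+C,\qquad \frac d{dt}\hat q_2\le-c\rho^{-\alpha}\hat q_2+C\rho^{-1}+C\hat q_1 .
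\]
Choose $C_3$ large compared with $C_1$, and then $\rho_0$ small. Since $\alpha>1$, the rectangle is forward invariant. Hence $p$ does not vanish, and neither does $\Lambda\Delta X=p+O(\rho^\alpha|p|)$.

(c) By (b), the map $p(t)$ is invertible. The error in \eqref{var} is linear in the parameter, so it equals $\mathcal E(t)p$ with $\|\mathcal E\|\le C\rho^\alpha$. The time integral of $\|\mathcal E\|$ is bounded by \eqref{time}. Liouville's formula and \eqref{trB} show that $|\det p|\,\tau_\pi^{1-d}$ changes by a bounded factor. Finally, $\Lambda\Delta X=(I+O(\rho^\alpha))p$ and $\det\Lambda=\tau_\pi^d$.
\end{proof}

\begin{corollary}\label{cor:jac}
Each of the following maps is injective on the set of parameters for which the solution is a stall on $[t_0,t_1]$.
\begin{itemize}
\item[(i)] Let $t_0<t_1$ be integers. Fix the initial state and all of the noise except $\zeta=P^\perp\xi^{t_0}$, and let $\sigma>0$. The map $\zeta\mapsto X(t_1)$ has Jacobian $\asymp\sigma^{\dim N}\tau_\pi(X(t_0))^{1-d}/\tau_\pi(X(t_1))$.
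\item[(ii)] Fix the noise and the initial values of $Z$ and $J=\Lambda\dot X$. The map $X(t_0)\mapsto X(t_1)$ has Jacobian $\asymp\tau_\pi(X(t_0))/\tau_\pi(X(t_1))$.
\end{itemize}
\end{corollary}
\begin{proof}
The estimates below hold both for differences and for variations. The former give injectivity, and the latter give the Jacobian.

(i) On $[t_0,t_0+1]$, both $\rho$ and $\tau_\pi$ change by bounded factors. From \eqref{diff} we get first $|p|+q\le C\sigma|\Delta\zeta|$, then $q\le C\rho^\alpha\sigma|\Delta\zeta|$, and finally $p(t_0+1)=\sigma\Delta\zeta+O(\rho^{\alpha-1}\sigma|\Delta\zeta|)$. Apply Lemma \ref{lem:cone} from time $t_0+1$.

(ii) At $t_0$ we have $q_1=0$ and, by Lemma \ref{lem:R}, $q_2\le C\rho^{\alpha-1}|\Delta X|\le C\rho^{2\alpha-1}|\Lambda\Delta X|$. So Lemma \ref{lem:cone} applies, with $|\det p(t_0)|\asymp\tau_\pi(X(t_0))^d$.
\end{proof}

\section{Escape from deadlocks: A torque estimate}\label{sec:torque}
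A swarm can leave one deadlock while some of its agents are still very close to each other. To control this, we estimate how far into the past a stall with a given endpoint can extend. From now on $\eta$ and $\rho_0$ are fixed, and constants may depend on them.

Let $X\in N$ have no internal collisions and satisfy $|X|\le\rho_0$. Let $\Gamma_k(X)$ be the set of stalls on $[-k,0]$, driven by $\xi$, whose $X$-component at time $0$ is $X$. Put
\[
D(X)=\sup\{k\ge0:\Gamma_k(X)\ne\emptyset\}.
\]
The set of states at time $-k$ of elements of $\Gamma_k(X)$ is compact, and has closed graph as a function of $\xi^{-k},\dots,\xi^{-1}$. When it is nonempty, let $y_k(X)$ be the position in its lexicographically least element. This is a measurable function of $X$ and $\xi^{-k},\dots,\xi^{-1}$.

\begin{proposition}\label{prop:dual}
Let $\alpha<3$, $0<\sigma\le\rho_0$ and $0<\theta<\gamma$. Then $\PP(D(X)\ge s)\le Cs^{-\theta}$ for all $s>0$, uniformly in $X$ with $\rho_0/2\le|X|\le\rho_0$.
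\end{proposition}
\begin{proof}
It suffices to estimate $\PP(D\ge2s)$ for large integers $s$. Set
\[
\omega=\frac1{\alpha-1}>\frac12,\qquad \kappa=\min\Big\{\omega-\frac12,\frac16\Big\},\qquad \ell(t)=t^{-\omega-1/2},
\]
and define $t_*<s$ by $\ell(t_*)=s^{-\omega}$. We use the times $t_j=\lfloor t_*^{(1+\nu)^{j-j_0}}\rfloor$ for $0\le j\le j_0$. The small number $\nu>0$, and then the large integer $j_0$, are chosen below independently of $s$.

\smallskip\noindent\textbf{Averaging of the force.}
By \eqref{contract}, the flow of \eqref{reduced} maps the ball $|Z|\le\eta$ into itself and contracts it. So there is a unique solution $Z^0$ in this ball defined for all real times. It is a stationary function of the sequence $(P\xi^k)$. Changing $\xi^k$ changes $Z^0(t)$ by at most $Ce^{-c|t-k|}$. Define a constant vector $\bar F$ and centered variables $f_k$ by
\[
\bar F+f_k=\int_{-k-1}^{-k}P^\perp\big(G(x^\pi+Y^0,\dot Y^0)+\sigma\xi\big)\,dt,\qquad \EE f_k=0 .
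\]
Thus $f_k$ is $\sigma P^\perp\xi^{-k-1}$ plus a function of the sequence $(P\xi^l)$. Since $|\bar F-F|\le C\eta$, Lemma \ref{lem:R} gives $|R(X')\bar F|\ge c|X'|^\alpha$ for all $X'\in N$.

We use the bounded differences inequality \cite{McD}: a function of independent variables, which changes by at most $c_l$ with the $l$-th one, deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum c_l^2)$. For a sum of the $f_k$ over an interval $I$ we have $\sum c_l^2\le C|I|$. Hence
\begin{equation}\label{sqrt}
\Big|\sum_{k\in I}f_k\Big|\le|I|^{1/2}\log s\qquad\text{for all integer intervals }I\subset[0,s],
\end{equation}
outside an event whose probability decays faster than any power of $s$.

By (H3), we may construct the noise as follows. Each index $k$ is \emph{marked} independently with some probability $p_0>0$. If $k$ is marked, then $\xi^{-k-1}$ is uniform on the product of a fixed ball of $W_\pi$ and a fixed ball of $N$. Let $\mathcal G$ be the event that \eqref{sqrt} holds and that each $[t_j,2t_j)$ contains at least $p_0t_j/2$ marked indices. Then $\PP(\mathcal G^c)$ also decays faster than any power of $s$.

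\smallskip\noindent\textbf{The slow recursion.}
Assume $\mathcal G$ and $D\ge2s$. Take an element of $\Gamma_{2s}(X)$ and write $X_k=X(-k)$. We claim that
\begin{equation}\label{size}
|X_k|\asymp k^{-\omega}\qquad(1\le k\le s).
\end{equation}
The lower bound holds because $\rho^{1-\alpha}$ is Lipschitz in time and $\rho(0)\ge\rho_0/2$. By \eqref{time}, each of $[-2k,-k]$ and $[-k,0]$ contains a time with $\rho\le Ck^{-\omega}$. Between these two times $Q$ increases by at most $Ck^{-\omega}$. Since $|\dot X|\le C\dot Q$, the upper bound follows.

By \eqref{contract} and $|\dot\rho|\le C\rho^\alpha$, we have $|Z-Z^0|\le C\rho+Ce^{-cs}\le C\rho$ on $[-s,0]$. Integrate $\dot X=R(X)(g-\ddot X)$ over a unit interval, freezing $R$ and replacing $g$ by its value along $Z^0$. By Lemmas \ref{lem:R} and \ref{lem:trap}, the error is $O(\rho^{\alpha+1}+\rho^{2\alpha-1})$. Thus
\begin{equation}\label{rec}
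X_{k+1}=X_k-R(X_k)(\bar F+f_k)+O(k^{-\omega-3/2-\kappa})\qquad(1\le k<s).
\end{equation}
Moreover, $\|R(X_k)\|\le Ck^{-\omega-1}$ and $\|R(X_{k+1})-R(X_k)\|\le Ck^{-\omega-2}$. Summation by parts and \eqref{sqrt} give
\begin{equation}\label{abel}
\Big|\sum_{k=t}^{t'-1}R(X_k)f_k\Big|\le C\ell(t)\log s\qquad(1\le t<t'\le s).
\end{equation}

\smallskip\noindent\textbf{Conservation of torque.}
For $w\in N$, write $w^1,\dots,w^d\in N_0$ for its Cartesian components. Define the torque $\Theta(w)=\sum_i\bar F_i\wedge w_i$, that is,
\[
\Theta^{ab}(w)=\lal\bar F^a,w^b\ral-\lal\bar F^b,w^a\ral .
\]
The operator $R$ acts by the same symmetric matrix on each component. Therefore $\Theta(R(X')\bar F)=0$ for every $X'$. Apply $\Theta$ to \eqref{rec} and sum from $t$ to $s-1$. Since $|\Theta(X_s)|\le Cs^{-\omega}$, we get
\begin{equation}\label{window}
|\Theta(X_t)|\le C\ell(t)\log s\qquad(1\le t\le t_*).
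\end{equation}

\smallskip\noindent\textbf{Linearization over one step.}
Let $t=t_j$ and $t'=t_{j+1}$, so that $2t\le t'\le2t^{1+\nu}$ for large $s$. Let $\bar X_t$ be the $X$-component of $y_t(X)$, and define $\bar X_{k+1}=\bar X_k-R(\bar X_k)\bar F$ for $k\ge t$. This sequence depends only on $\xi^{-t},\dots,\xi^{-1}$. By Lemma \ref{lem:cone}(a), $|X_t-\bar X_t|\le Ct^{-\omega-1}$. As long as $|X_l-\bar X_l|\le|X_l|/2$ for $t\le l<k$, equations \eqref{rec} and \eqref{abel} give
\[
|X_k-\bar X_k|\le C\ell(t)\log s+\sum_{l=t}^{k-1}\frac Cl|X_l-\bar X_l| .
\]
Gronwall's inequality yields $|X_k-\bar X_k|\le Ct^{C\nu}\ell(t)\log s$ for $k\le t'$. For small $\nu$ and large $s$ this is less than $|X_k|/2$, so the estimate holds on all of $[t,t']$.

The matrices $H_k=R(X_k)-R(\bar X_k)$ therefore satisfy
\[
\|H_k\|\le Ct^{C\nu-1}\ell(t)\log s,\qquad \|H_{k+1}-H_k\|\le Ct^{-\omega-2}.
\]
Cut $[t,t')$ into $O(t^{2/3+\nu})$ blocks of length at most $t^{1/3}$, and freeze $H_k$ on each block. By \eqref{sqrt},
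\[
\Big|\sum_{k=t}^{t'-1}H_kf_k\Big|\le Ct^{2/3+\nu}\Big(t^{1/6}\log s\,\max_k\|H_k\|+t^{2/3}t^{-\omega-2}\Big)\le Ct^{C\nu-1/6}\ell(t)\log^2s .
\]
Hence $\Theta(X_{t'})$ differs from
\[
\Xi_j=\Theta(\bar X_t)-\sum_{k=t}^{t'-1}\Theta\big(R(\bar X_k)f_k\big)
\]
by at most $Ct^{C\nu-\kappa}\ell(t)\log^2s$. We fix $\nu$ so small that this is at most $\ell(t')$ for large $s$. By \eqref{window}, $|\Xi_j|\le C\ell(t_{j+1})\log s$.

\smallskip\noindent\textbf{Anticoncentration.}
Let $\mathcal F_j$ be generated by all marks, all $P\xi^l$, and $\xi^{-t_j},\dots,\xi^{-1}$. Let $\mathcal A_j$ be the event that
\begin{itemize}
\item $\Gamma_{t_j}(X)\ne\emptyset$, $|\bar X_k|\ge ct_j^{-\omega}$ for $k\in[t_j,2t_j)$, and at least $p_0t_j/2$ of these $k$ are marked;
\item $|\Xi_j|\le C\ell(t_{j+1})\log s$.
\end{itemize}
The first condition is $\mathcal F_j$-measurable, and $\mathcal A_j\in\mathcal F_{j+1}$. We have shown that $\mathcal G\cap\{D\ge2s\}\subset\bigcap_{j<j_0}\mathcal A_j$.

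Assume the first condition, and put $U_k=R(\bar X_k)\bar F$. There is a coordinate $a$ for which the sum of $|U_k^a|^2$ over marked $k\in[t_j,2t_j)$ is at least $c\,\ell(t_j)^2$. Condition on $\mathcal F_j$ and on all of the noise except the vectors $P^\perp\xi^{-k-1}$ for these $k$. Those vectors are then independent and uniform on a ball of $N$. Since
\[
\Theta^{ab}\big(R(\bar X_k)f\big)=\lal U_k^a,f^b\ral-\lal U_k^b,f^a\ral ,
\]
the vector $(\Xi_j^{ab})_{b\ne a}\in\R^{d-1}$ has covariance at least $c\sigma^2\ell(t_j)^2I$. It is log-concave, being an affine image of the uniform law on a convex set. A log-concave law on $\R^{d-1}$ has density at most $C_d(\det\operatorname{Cov})^{-1/2}$ \cite{LV}. Hence
\[
\PP(\mathcal A_j\mid\mathcal F_j)\le\big(C\log s\cdot\ell(t_{j+1})/\ell(t_j)\big)^{d-1}.
\]
Multiplying these bounds and using $\gamma=\omega(d-1)$, we obtain
\[
\PP(D\ge2s)\le\PP(\mathcal G^c)+(C\log s)^{j_0(d-1)}\,t_0^{(\omega+1/2)(d-1)}\,s^{-\gamma}.
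\]
Since $t_0\le s^{(1+\nu)^{-j_0}}$, a large $j_0$ completes the proof.
\end{proof}

\section{Pattern formation}\label{sec:formation}
In this section we prove the upper bounds.

\begin{theorem}\label{thm:upper}
Assume (H1)--(H4) with $1<\alpha<\min\{d,3\}$, and let $E_0,r_0>0$ and $h\in(0,E_*)$. There is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there is $C$ such that, for every initial state in $\cK$ and all $\eps,t>0$,
\[
\PP(r_{\min}\le\eps)\le C\eps^{d-1},\qquad \PP(T>t)\le Ct^{-\frac{d-1}{\alpha-1}}.
\]
In particular, $r_{\min}>0$ almost surely and $\EE T<\infty$.
\end{theorem}

\begin{remark}
The theorem includes the initial states from which the noiseless system converges to a deadlock. For $d=2,3$ its condition on $\alpha$ is simply $1<\alpha<d$. The restriction $\alpha<3$ is used only in Proposition \ref{prop:dual}, to ensure $\kappa>0$.
\end{remark}

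The proof passes a bound on the law of the positions from one stall to the next. Since $\alpha<d$, we can fix $\theta\in(1,\gamma)$. Let $\mu$ be a measure of mass at most one on states with $x\in\Omega$. We call $\mu$ \emph{diffuse}, with constants $(C_\lambda)$, if
\begin{equation}\label{diffuse}
\mu\{x\in B_\lambda(y)\}\le C_\lambda\,\tau(y)^{1-d}\,m(y)^{-\theta}\qquad\text{for all }\lambda>0,\ y\in\Omega .
\end{equation}
Here $\tau(y)^{1-d}$ is the order of magnitude of $\int_{B_1(y)}\tau\,dx$, and the factor $m(y)^{-\theta}$ penalizes close pairs.

\begin{lemma}\label{lem:green}
Assume $\alpha<\min\{d,3\}$ and $0<\sigma\le\rho_0$. Let $\pi$ be non-discrete. Suppose that the state at time $0$ is distributed according to a diffuse measure $\mu$ on $\cU_\pi$, independently of the noise. Let $k^+$ be the first integer time with $|X|\ge\rho_0/2$. Then, for Borel sets $S\subset\{|X|\le\rho_0\}$,
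\begin{equation}\label{green}
\sum_{k\ge1}\PP\big(k\le k^+,\ X(k)\in S\big)\le C\int_S\tau_\pi\,dX .
\end{equation}
Moreover, $k^+<\infty$ almost surely, and the law of the state at time $k^+$ is diffuse. All constants depend on $\mu$ only through those in \eqref{diffuse}.
\end{lemma}
\begin{proof}
For the $k$-th term, shift time so that the solution runs over $[-k,0]$. This does not change the law of the noise. Fix the initial state and all of the noise except $\zeta=P^\perp\xi^{-k}$, and consider those $\zeta$ that produce a stall. By Corollary \ref{cor:jac}(i), the image of Lebesgue measure under $\zeta\mapsto X(0)$ has density at most $C\tau_\pi(X)\tau(x(-k))^{d-1}$.

If $X$ belongs to the range of this map, then $D(X)\ge k-1$. By Lemma \ref{lem:cone}(a) and the Lipschitz bound for stalls, $x(-k)$ then lies in $B_C(y_{k-1}(X))$. This ball depends neither on the initial state nor on $\xi^{-k}$, and $\tau$ varies on it by a bounded factor, by \eqref{ball}. We integrate over the initial state using \eqref{diffuse}, and then over the remaining noise, using that $\xi^{-k}$ has a bounded density. Summing over $k$, we find that the measure on the left of \eqref{green} has density at most
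\begin{equation}\label{density}
C\,\tau_\pi(X)\,\EE\,\Sigma(X),\qquad \Sigma(X)=\sum_{k=0}^{D(X)}m(y_k(X))^{-\theta}.
\end{equation}

Let $k_1\le D(X)$ be finite, and take one element $x$ of $\Gamma_{k_1}(X)$. By Lemma \ref{lem:cone}(a), $m(y_k)\asymp m(x(-k))\ge c\rho(-k)^{1-\alpha}$ for all $k\le k_1$. Since $\theta>1$, estimate \eqref{time} gives $\Sigma(X)\le C$. This proves \eqref{green}. By Lemma \ref{lem:kirchhoff}, $\tau_\pi$ is integrable, so $\EE k^+<\infty$.

Now let $|X|\ge\rho_0/2$ and put $m_0=m(x^\pi+X)$. As $m$ is Lipschitz along stalls, $m(y_k)\ge cm_0$ for $k\le cm_0$. Hence
\[
\Sigma(X)\le Cm_0^{-\theta}(1+D(X))+C\,\mathbf 1_{\{D(X)>cm_0\}} .
\]
Proposition \ref{prop:dual} gives $\EE\,\Sigma(X)\le Cm_0^{-\theta}$.

Finally, consider the states of $\cS$ with positions in a ball $B_\lambda(y)$, and let $X'$ be the $X$-component of one of them. By \eqref{ball}, all of them have $m_0\asymp m(y)$, $\tau_\pi\asymp\tau(y)$ and $|\Lambda(X')(X-X')|\le C$, with constants depending on $\lambda$. The last inequality defines an ellipsoid in $N$ of volume at most $C_\lambda\tau(y)^{-d}$. Integrating \eqref{density} over those $X$ that also satisfy $|X|\ge\rho_0/2$, we get
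\[
\PP\big(x(k^+)\in B_\lambda(y)\big)\le C_\lambda\,\tau(y)^{1-d}\,m(y)^{-\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\sigma_0$ from Proposition \ref{prop:decomp}. The Dirac mass at a point of $\cK$ is diffuse with uniform constants. Indeed, if $B_\lambda(y)$ contains its position, then $\tau(y)+m(y)\le C_\lambda$.

Between $k_{j-1}^+$ and $k_j^-$ the position moves by at most $C\bar t$ in the metric $\dist$. This preserves \eqref{diffuse}, with $C_\lambda$ replaced by $C_{\lambda+C\bar t}$. The strong Markov property and Lemma \ref{lem:green} carry \eqref{diffuse} from $k_j^-$ to $k_j^+$, separately for each value of $\pi_j$. The number of stalls is at most the number of partitions. By induction, \eqref{green} holds for each of them, and almost surely the last $\pi_j$ is discrete.

Let $\eps$ be small, and let $\mathcal N$ be the number of integer times in $\bigcup_j(k_j^-,k_j^+]$, with $\pi_j$ non-discrete, at which $\min_er_e\le3\eps$. By \eqref{green} and Lemma \ref{lem:kirchhoff}, $\EE\mathcal N\le C\eps^{d-\alpha}$.

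Suppose that $r_{\min}\le\eps$. Since $m$ is Lipschitz in time, $\min_er_e\le3\eps$ at no fewer than $c\eps^{1-\alpha}$ integer times. All but boundedly many of these times are counted by $\mathcal N$, because the distances are bounded below once $E\le h$. Markov's inequality gives
\[
\PP(r_{\min}\le\eps)\le C\eps^{\alpha-1}\eps^{d-\alpha}=C\eps^{d-1}.
\]
In a stall near a deadlock we have $\rho\ge r_{\min}/2$. So \eqref{time} and Proposition \ref{prop:decomp} give $T\le C(1+r_{\min}^{1-\alpha})$, and the bound on $T$ follows. Enlarging $C$ covers the remaining values of $\eps$ and $t$.
\end{proof}

\section{Lower bounds: Sharpness and finite-size agents}\label{sec:lower}
In this section we show that the exponents above are attained. The first result covers the original noiseless system.

\begin{theorem}\label{thm:lower}
Assume (H1)--(H4) with any $\alpha>1$. Let $E_0>E_*$, $h\in(0,E_*)$, and let $r_0$ be sufficiently small. Let the initial state be uniformly distributed on $\cK$. There are $c,\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$, $0<\eps\le1$ and $t\ge1$,
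\[
\PP(r_{\min}\le\eps)\ge c\,\eps^{d-1},\qquad \PP(T>t)\ge c\,t^{-\frac{d-1}{\alpha-1}}.
\]
In particular, $\EE T=\infty$ if $\alpha\ge d$.
\end{theorem}
\begin{proof}
Choose $\pi$ with $V(x^\pi)=E_*$ whose only nontrivial block is a pair $\{i,j\}$. Then $\dim N=d$, $r_{ij}=\sqrt2|X|$ and $\Lambda=2\psi(r_{ij})I$ on $N$. For small $\eps$, let $S_\eps\subset N$ be the ball with center $-\eps F/|F|$ and radius $\eps/10$.

Fix the two-sided noise and a pair $(Z,J)$ with $|Z|+|J-F|\le\rho_0$. For real $s\ge0$, start the solution at time $-s$ with $X$-component $X'\ne0$, the given $Z$, and $\Lambda\dot X=J$. If $\rho<\rho_0$ on $[-s,0]$, let $\Phi_s(X')$ be its $X$-component at time $0$. Such a solution is a stall by Lemma \ref{lem:trap}.

We claim that each $X\in S_\eps$ equals $\Phi_k(X')$ for some integer $k$ and some $X'$ with $|X'|\ge c_1$, where $c_1>0$ is a fixed constant. Let $I$ be the set of $s\ge0$ for which $X$ is in the range of $\Phi_s$. It contains $0$. It is relatively open, by Corollary \ref{cor:jac}(ii) and the implicit function theorem. Since $Q$ increases, every stall ending at $X$ has
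\begin{equation}\label{incoming}
\rho\ge|Q|/|F|\ge9\eps/10 .
\end{equation}
So $I$ is bounded, by \eqref{time}. Let $s_*>0$ be the first point outside $I$.

As $s\uparrow s_*$, compactness yields a stall on $[-s_*,0]$ with the prescribed initial $(Z,J)$ that ends at $X$. It must touch $\rho=\rho_0$, because $s_*\notin I$. From $|\dot X|\le C\dot Q$ and $Q(0)<0$ we deduce $\rho_0-2\eps\le C|Q(-s_*)|\le C\rho(-s_*)$. The integer $k=\lceil s_*\rceil-1$ lies in $I$. By Lemma \ref{lem:cone}(a), the initial position of the corresponding stall is at bounded $\dist$ from the initial position of the limiting one. The claim now follows from \eqref{ball}.

By the claim and Corollary \ref{cor:jac}(ii),
\[
\sum_{k\ge0}\big|\{X':c_1\le|X'|<\rho_0,\ \Phi_k(X')\in S_\eps\}\big|\ge c\int_{S_\eps}\tau_\pi\,dX\ge c\,\eps^{d-\alpha}.
\]
Let $\mathcal D$ be the set of states with $c_1\le|X|<\rho_0$ and $|Z|+|\Lambda\dot X-F|\le\rho_0$. If $\rho_0$ and then $r_0$ are small, we have $\mathcal D\subset\cK$. On $\mathcal D$, Lebesgue measure is comparable to $dX\,dZ\,dJ$. Integrate the last estimate over $(Z,J)$ and the noise, and shift the $k$-th term to start at time $0$. We obtain
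\[
\sum_{k\ge0}\PP\big(\text{the solution starts in }\mathcal D,\text{ is a stall on }[0,k],\text{ and }X(k)\in S_\eps\big)\ge c\,\eps^{d-\alpha}.
\]
By \eqref{time}, at most $C\eps^{1-\alpha}$ of these events occur together. Their union $\mathcal H_\eps$ therefore has probability at least $c\eps^{d-1}$.

On $\mathcal H_\eps$ we have $r_{\min}\le2\eps$. Also $k\ge c\eps^{1-\alpha}$, because $\rho^{1-\alpha}$ is Lipschitz in time. At time $k$ the energy is at least $E_*-C\eps>h$, so $T\ge k$. This proves both bounds for small $\eps$ and large $t$. The other values follow by monotonicity.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the threshold.

\begin{corollary}
Let $d\in\{2,3\}$. In the setting of Theorem \ref{thm:lower}, for all sufficiently small $\sigma>0$, the mean formation time is finite if and only if $\alpha<d$.
\end{corollary}

We turn to the weight $\psi_\delta(r)=(K/n)(r-\delta)^{-\alpha}$, $r>\delta$, which is proposed in \cite{CCMP,CKPP} to impose a safety distance.

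\begin{theorem}\label{thm:size}
Consider \eqref{model} with the weight $\psi_\delta$ and $\alpha>1$, under (H2)--(H4). The following statements hold for all sufficiently small $\delta$, with $\sigma_0$, $c$ and $C$ independent of $\delta$.
\begin{itemize}
\item[(i)] Let $\alpha<\min\{d,3\}$ and $0<\sigma\le\sigma_0$. From every initial state in $\cK$, with probability at least $1-C\delta^{d-1}$, the solution is global, $r_{\min}>3\delta$ and $T<\infty$.
\item[(ii)] Let $0\le\sigma\le\sigma_0$, and let the initial state be as in Theorem \ref{thm:lower}. With probability at least $c\delta^{d-1}$, the solution is global and two agents remain within distance $9\delta$ for all large times. In that case $T=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. The weight $(K/n)(r-\delta\chi(r/\delta))^{-\alpha}$ satisfies (H1) with $A$ independent of $\delta$, and it equals $\psi_\delta$ for $r\ge3\delta$. The solutions for the two weights agree while all distances exceed $3\delta$. Theorem \ref{thm:upper} thus gives (i).

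For (ii), consider the event $\mathcal H_\eps$ for the modified weight, with $\eps=3\delta$. By \eqref{incoming}, the two solutions agree up to a time $k$ with $X(k)\in S_\eps$. For the internal pair, the proof of Lemma \ref{lem:trap} uses only the upper bounds on $1/\psi$ and $|(1/\psi)'|$, and these hold for $\psi_\delta$ on $(\delta,\infty)$. So, while $r_{ij}>\delta$ and $|X|\le\rho_0$, we have $|Z|\le\eta$ and
\[
\dot X=\frac{J(t)}{2\psi_\delta(r_{ij})},\qquad |J(t)-F|\le\eta .
\]
After time $k$, the point $X$ therefore stays in a cone with apex $X(k)$, axis $F$ and aperture $O(\eta)$. For small $\eta$, this cone meets the hyperplane $Q=0$ inside the ball $|X|\le\delta/2$, where $r_{ij}<\delta$. Hence $Q$ stays negative, $|X|\le2\eps$ and $r_{ij}\le9\delta$. Finally, $|\dot r_{ij}|\le C(r_{ij}-\delta)^\alpha$ with $\alpha>1$. So $r_{ij}$ never reaches $\delta$, and the solution is global.
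\end{proof}

\section*{Conclusions and future work}
For generic targets, a convex control potential, small bounded noise and $1<\alpha<\min\{d,3\}$, we have found the exact orders of the probabilities of long delays, near misses and finite-size failures. The lower bounds persist for all $\alpha>1$. In dimensions two and three, they show that exponents $\alpha\ge d$ make the mean formation time infinite without improving the exponent of near misses.

Several questions remain open. Our upper bounds use the noise, and we do not know whether random initial data alone give the same tails. We have no upper bounds for $\alpha\ge\min\{d,3\}$, so the threshold is undecided for $3\le\alpha<d$ when $d\ge4$. We have not treated $\alpha=1$, $\beta>1/2$, non-generic targets or unbounded noise, and we have not tracked how the constants depend on the number of agents.

\begin{thebibliography}{99}
\bibitem{ACHL} S. Ahn, H. Choi, S.-Y. Ha and H. Lee, \emph{On collision-avoiding initial configurations to Cucker--Smale type flocking models}, Commun. Math. Sci., 10 (2012), pp. 625--643.
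\bibitem{BR} R. Bowen and D. Ruelle, \emph{The ergodic theory of Axiom A flows}, Invent. Math., 29 (1975), pp. 181--202.
\bibitem{CCMP} J. A. Carrillo, Y.-P. Choi, P. B. Mucha and J. Peszek, \emph{Sharp conditions to avoid collisions in singular Cucker--Smale interactions}, Nonlinear Anal. Real World Appl., 37 (2017), pp. 317--328.
\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, E. Tadmor and C. Tan, \emph{Critical thresholds in 1D Euler equations with non-local forces}, Math. Models Methods Appl. Sci., 26 (2016), pp. 185--206.
\bibitem{CKPP} Y.-P. Choi, D. Kalise, J. Peszek and A. A. Peters, \emph{A collisionless singular Cucker--Smale model with decentralized formation control}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp. 1954--1981; arXiv:1807.05177.
\bibitem{CKP} Y.-P. Choi, D. Kalise and A. A. Peters, \emph{Collisionless and decentralized formation control for strings}, Netw. Heterog. Media, 20 (2025), pp. 844--867; arXiv:2102.13621.
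\bibitem{COT} Y.-P. Choi, D. Oh and O. Tse, \emph{Controlled pattern formation of stochastic Cucker--Smale systems with network structures}, arXiv:2105.07353.
\bibitem{CD} F. Cucker and J.-G. Dong, \emph{Avoiding collisions in flocks}, IEEE Trans. Automat. Control, 55 (2010), pp. 1238--1243.
\bibitem{CS} F. Cucker and S. Smale, \emph{Emergent behavior in flocks}, IEEE Trans. Automat. Control, 52 (2007), pp. 852--862.
\bibitem{GLS} J. Grover, C. Liu and K. Sycara, \emph{Deadlock analysis and resolution in multi-robot systems}, arXiv:1911.09146.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, \emph{Convergence of type-symmetric and cut-balanced consensus seeking systems}, IEEE Trans. Automat. Control, 58 (2013), pp. 214--218.
\bibitem{HZ} Q. Huang and X. Zhang, \emph{On the stochastic singular Cucker--Smale model: Well-posedness, collision-avoidance and flocking}, arXiv:2012.08242.
\bibitem{JKLS} J. Jung, H. Kang, W. Lim and E. Shin, \emph{Global existence and emergent dynamics of singular Cucker--Smale model on general digraphs}, arXiv:2611.22255.
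\bibitem{KP} J. Kim and J. Peszek, \emph{Cucker--Smale model with a bonding force and a singular interaction kernel}, arXiv:1805.01994.
\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007), pp. 307--358.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics 1989, Cambridge University Press, 1989, pp. 148--188.
\bibitem{MMPZ} P. Minakowski, P. B. Mucha, J. Peszek and E. Zatorska, \emph{Singular Cucker--Smale dynamics}, arXiv:1807.08617.
\bibitem{Pem} R. Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab., 18 (1990), pp. 698--712.
\end{thebibliography}

\end{document}
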